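# Primal and dual optimal solutions from one maximizing sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Frittelli's existence and duality theorem for utility maximization in an incomplete semimartingale market. The hypotheses are the original ones: the utility is finite on $\mathbb R$, increasing, differentiable and strictly concave, satisfies the Inada conditions and has reasonable asymptotic elasticity, and for some initial capital the maximal expected utility is less than the supremum of the utility. A maximizing sequence converges in probability in the extended real line. Fatou's lemma then shows that its limit solves the primal problem and that the marginal utility of the limit solves the dual problem. No minimax theorem, convex duality theorem or compactness theorem in a function space is needed.

**Keywords:** *Utility maximization, incomplete markets, separating measures, maximizing sequences.*

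**JEL classification:** G11, G13

**AMS classification:** 91G10, 60G44, 49N15

## 1 Introduction

Consider a market of $d$ assets whose discounted prices form a càdlàg semimartingale $X$ on a stochastic basis $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},P)$ satisfying the usual conditions. Call a predictable $X$-integrable process $H$ *admissible* when $\int_0^\cdot H\cdot dX$ stays above some constant, and put

$$K=\Big\{\int_0^T H_s\cdot dX_s \;\Big|\; H\text{ admissible}\Big\},\qquad C=(K-L^0_+)\cap L^\infty .$$

We use only one fact about this model: *$K$ is a convex cone of real random variables, each bounded from below by a constant.* We write $\mathbb P$ for the set of probabilities equivalent to $P$, and $\overline A^{\,Q}$ for the closure of a set $A$ in $L^1(Q)$.

Throughout, $u:\mathbb R\to\mathbb R$ is increasing, differentiable and strictly concave. At $\pm\infty$ the functions $u$ and $u'$ are given their limiting values, and we assume the Inada conditions $u'(-\infty)=+\infty$ and $u'(+\infty)=0$. The conjugate function

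$$\Phi(y)=\sup_{a\in\mathbb R}\{u(a)-ay\},\qquad y\ge0,$$

is bounded from below by $u(0)$ and satisfies $\Phi(0)=\Phi(0^+)=u(+\infty)$. On $(0,+\infty)$ it is finite, strictly convex and continuously differentiable, with $-\Phi'=(u')^{-1}$. We set $\Phi'(0)=-\infty$ and $0\cdot\infty=0$. For $a\in\mathbb R$ and $y\geq 0$, Fenchel's inequality reads

$$u(a)\le\Phi(y)+ay,\quad\text{with equality if and only if }y=u'(a).\tag{1}$$

Equality also holds for $a=+\infty$, $y=0$.

The separating measures, and those of finite generalized entropy, form the sets

$$M=\{Q\ll P\mid K\subseteq L^1(Q),\ E_Q[h]\le0\ \ \forall h\in K\},\qquad M_\Phi=\{Q\in M\mid E\Phi(\tfrac{dQ}{dP})<+\infty\}.$$

The optimal claim is sought in

$$K_\Phi=\{f\mid f\in L^1(Q)\text{ and }E_Q[f]\le0\ \ \forall Q\in M_\Phi\}\supseteq K .$$

For $x\in\mathbb R$ and $\lambda>0$ define the values

$$
\begin{aligned}
v(x)&=\sup\{Eu(x+f)\mid f\in K\},\\
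U(x)&=\sup\{Eu(x+f)\mid f\in K_\Phi,\ u^-(x+f)\in L^1(P)\},\\
U_Q(x)&=\sup\{Eu(x+f)\mid f\in L^1(Q),\ E_Q[f]\le0,\ u^-(x+f)\in L^1(P)\},\\
V(\lambda)&=\inf\{E\Phi(\lambda\tfrac{dQ}{dP})\mid Q\in M,\ \Phi^+(\lambda\tfrac{dQ}{dP})\in L^1(P)\}.
\end{aligned}
$$

The *primal problem* is $U(x)$ and the *dual problem* is $V(\lambda)$.

**Definition 1** (Schachermayer [16]). *The utility $u$ has reasonable asymptotic elasticity, written $RAE(u)$, when*

$$\limsup_{a\to+\infty}\frac{au'(a)}{u(a)}<1<\liminf_{a\to-\infty}\frac{au'(a)}{u(a)}.$$

Our purpose is to give a new proof of the following result.

**Theorem 1** (Frittelli [9, Theorem 1]). *Assume $RAE(u)$, and assume that $v(x_0)<u(+\infty)$ for some $x_0\in\mathbb R$. Then $M_\Phi\ne\emptyset$, and for every $x\in\mathbb R$ there are $Q_x\in M_\Phi$, $\lambda_x>0$ and $f_x\in K_\Phi$ with the following properties, where $\varphi_x=dQ_x/dP$.*

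*i) $U_{Q_x}(x)=\min_{Q\in M_\Phi}U_Q(x)$.*

*ii) $Q_x$ is the unique solution of the dual problem at $\lambda_x$,*

$$V(\lambda_x)=E\Phi(\lambda_x\varphi_x)=\min_{Q\in M_\Phi}E\Phi(\lambda_x\tfrac{dQ}{dP}),$$

*and $\lambda_x$ is the only $\lambda>0$ such that $E[\varphi_x\Phi'(\lambda\varphi_x)]=-x$.*

*iii) $f_x$ solves the primal problem, that is, $u(x+f_x)\in L^1(P)$ and $U(x)=Eu(x+f_x)$. Moreover*

$$f_x=-x-\Phi'(\lambda_x\varphi_x),\qquad u'(x+f_x)=\lambda_x\varphi_x .$$

*iv) $U(x)=\lambda_xx+V(\lambda_x)$.*

*v) $v(x)=U(x)=U_{Q_x}(x)$.*

*vi) If $M_\Phi\cap\mathbb P\ne\emptyset$, then $Q_x\sim P$ and*

$$K_\Phi=\bigcap_{Q\in M_\Phi}\overline C^{\,Q}=\bigcap_{Q\in M_\Phi}\overline{K-L^1_+(Q)}^{\,Q}.\tag{2}$$

*vii) If $u(+\infty)=+\infty$, then $M_\Phi\cap\mathbb P\ne\emptyset$.*

The proof starts from a maximizing sequence of terminal wealths for $v(x)$. By strict concavity it has a limit $g$ in the extended real line. With $Y=u'(g)$, Fatou's lemma gives two inequalities of the same shape:

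$$
\begin{aligned}
E[\Phi(Y)+xY]+E[Yh]&\le v(x)&&\text{for all }h\in K,\\
Eu(g)-E[Z(g-x)]&\ge v(x)&&\text{for all }Z=\lambda\tfrac{dQ}{dP},\ \lambda>0,\ Q\in M_\Phi .
\end{aligned}
$$

Both $h$ and $Z$ range over cones. Scaling them up shows that $Y$ is feasible for the dual problem and that $g-x$ is feasible for the primal problem. Scaling them down closes the duality gap.

### 1.1 The domain $K_\Phi$ and infinite values

Claims in $K_\Phi$ and in $L^1(Q)$ may be infinite on sets that are null for the measures concerned. The statement of the theorem already requires this reading, since the formula in iii) gives $f_x=+\infty$ on $\{\varphi_x=0\}$; see also the discussion before Theorem 1.9 in [12]. We will show that this set is null under every $Q\in M_\Phi$. If $M_\Phi\cap\mathbb P\neq\emptyset$, all elements of $K_\Phi$ are $P$-a.s. finite.

### 1.2 The role of the $RAE(u)$ condition

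The elasticity condition enters only through Lemma 2, which shows that a density keeps finite entropy when it is rescaled. Such estimates are known from Kramkov and Schachermayer [11, Lemma 6.3], Schachermayer [16, Corollary 4.2] and Frittelli and Rosazza Gianin [10]. We include a proof that treats both tails of $u$ at once. The construction of the dual solution in Proposition 2 does not use $RAE(u)$.

### 1.3 On earlier proofs

Frittelli [9] takes the existence of a minimax measure and the absence of a duality gap from Bellini and Frittelli [1]. He solves the problems $U_Q(x)$, and obtains $f_x\in K_\Phi$ by differentiating the dual functional at its minimum, along the lines of Rüschendorf [15]. Schachermayer [16], for locally bounded $X$ and a different primal domain, approximates $u$ by utilities on half-lines and applies [11]. Owen and Žitković [12] give a compact treatment of the dual problem. They compute the conjugate of expected utility on the finitely additive measures and apply the Lagrange duality theorem. Biagini and Frittelli [5], [6] and Biagini and Černý [2], [3] also rely on infinite-dimensional convex duality, the last three papers in Orlicz spaces. Rásonyi [13] avoids the dual problem by assuming an equivalent measure of finite entropy and using a Komlós-type theorem, which yields primal existence but not the dual assertions of Theorem 1. Several of these papers also treat random endowments, wider classes of strategies, or the representation of $f_x$ as a stochastic integral. Those questions are outside Theorem 1 and are not considered here.

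The proof below uses no duality theorem, no conjugate of an integral functional, no weak compactness or Komlós argument, and no uniform integrability. It does not differentiate an expectation or solve the problems $U_Q(x)$ separately. Besides one-variable calculus, its tools are Markov's inequality, the completeness of convergence in probability and Fatou's lemma. The Hahn–Banach theorem appears once, in $L^1(Q)$, to prove the closure identity (2), on which nothing else depends.

The individual steps have predecessors.

- Deriving convergence in probability from strict concavity is a standard device; see [8, Lemma A1.1] and [11].
- Constructing a martingale density as a marginal utility is the method of Rogers [14] in discrete time.
- The closest antecedent of Lemma 1 and Proposition 2 is the theory of generalized solutions of Csiszár and Matúš [7, Section 9], which handles unattained suprema in problems with finitely many moment constraints. Our inequality (5) is an analogue, for the cone $K$, of their Bregman distance inequality.
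- Biagini and Černý [2, proof of Theorem 4.10] apply Fatou's lemma to Fenchel's inequality along a maximizing sequence, as we do in Proposition 3. There the dual problem has been solved beforehand.
- Proposition 1 shortens the separation argument of [9, Theorem 3]; see also [4].

What we have not found elsewhere is the combination, in which the limit of one maximizing sequence replaces the duality theorem and delivers both optimal solutions.

## 2 Proof and auxiliary results

We write $\varphi=dQ/dP$ for $Q\ll P$, and work with the set of unnormalized densities

$$D=\{Z\in L^1_+(P)\mid \Phi(Z)\in L^1(P);\ \ Zh\in L^1(P)\text{ and }E[Zh]\le0\ \ \forall h\in K\}.$$

If $v(x)<+\infty$, then $u(x+h)\in L^1(P)$ for every $h\in K$, because $h$ is bounded from below.

### 2.1 On maximizing sequences

**Lemma 1.** *If $v(x)<+\infty$, there are $g_n\in x+K$ and a random variable $g$ with values in $[-\infty,+\infty]$ such that*

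$$Eu(g_n)\ge v(x)-n^{-2}\quad\text{and}\quad g_n\to g\ \text{ a.s.}\tag{3}$$

**Proof.** Choose $g_n\in x+K$ satisfying the inequality in (3), and set

$$\Delta(a,b)=2u\big(\tfrac{a+b}2\big)-u(a)-u(b)\ge0 .$$

For $a<b$ we have $\Delta(a,b)>0$ and $\partial_a\Delta<0<\partial_b\Delta$, so $\Delta(a,b)$ increases when the interval $[a,b]$ is enlarged.

Given $\varepsilon\in(0,1)$, take reals $t_1<\dots<t_k$ whose arctangents cut $(-\frac\pi2,\frac\pi2)$ into intervals shorter than $\varepsilon/2$. Let $\delta=\min_i\Delta(t_i,t_{i+1})>0$. If $|\arctan a-\arctan b|\ge\varepsilon$, then two consecutive points $t_i$ lie between $a$ and $b$, and so $\Delta(a,b)\ge\delta$. Since $(g_n+g_m)/2\in x+K$,

$$\delta\,P\big(|\arctan g_n-\arctan g_m|\ge\varepsilon\big)\le E\Delta(g_n,g_m)\le n^{-2}+m^{-2}.$$

Thus $(\arctan g_n)$ is Cauchy in probability, and a subsequence converges a.s. After relabelling, this subsequence satisfies (3). ∎

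### 2.2 Consequences of the elasticity condition

**Lemma 2.** *Assume $RAE(u)$. Let $Z\ge0$ satisfy $\Phi(Z)\in L^1(P)$, and let the random variable $\xi$ take values in a compact subset of $(0,+\infty)$. Then $\Phi(\xi Z)$ and $Z\Phi'(\xi Z)$ belong to $L^1(P)$.*

**Proof.** For $y=u'(a)$ we have $y\Phi'(y)=-au'(a)$ and $\Phi(y)=u(a)-au'(a)$. By $RAE(u)$, the ratio $au'(a)/u(a)$ stays at distance at least some $\delta>0$ from $1$ when $|a|$ is large. For such $a$ we have $|\Phi(y)|\ge\delta|u(a)|$, and hence

$$y|\Phi'(y)|=|\Phi(y)-u(a)|\le(1+\delta^{-1})|\Phi(y)|.$$

The remaining values of $y$ lie in a compact subset of $(0,+\infty)$, where $y\Phi'(y)$ is bounded. Put $\Psi=\Phi-u(0)+1\ge1$. It follows that, for some constant $c$,

$$y|\Psi'(y)|\le c\,\Psi(y)\qquad\text{for all }y>0 .$$

So $s\mapsto\ln\Psi(e^s)$ is $c$-Lipschitz, which gives $\Psi(\xi Z)\le e^{c|\ln\xi|}\Psi(Z)$. Also $Z|\Phi'(\xi Z)|\le c\,\Psi(\xi Z)/\xi$. Both bounds hold trivially on $\{Z=0\}$, and they prove the lemma. ∎

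In particular, under $RAE(u)$,

$$tD\subseteq D\ \ (t>0),\qquad D\setminus\{0\}=\{\lambda\tfrac{dQ}{dP}\mid\lambda>0,\ Q\in M_\Phi\},\tag{4}$$

and for every $\lambda>0$ the infimum defining $V(\lambda)$ runs exactly over $M_\Phi$.

**Proposition 1.** *If $RAE(u)$ holds and $M_\Phi\ne\emptyset$, then (2) holds.*

**Proof.** Let $Q\in M_\Phi$. We have $C\subseteq K-L^1_+(Q)\subseteq\{f\in L^1(Q)\mid E_Q[f]\le0\}$, and the last set is closed. It therefore suffices to show that each $f\in K_\Phi$ lies in the closed convex cone $\overline C^{\,Q}$.

If not, the Hahn–Banach theorem gives a bounded $\eta$ with $E_Q[\eta f]>0$ and $E_Q[\eta h]\le0$ for all $h\in C$. Since $-1_{\{\eta<0\}}\in C$, we may take $\eta\ge0$. For $h\in K$ we have $h\wedge n\in C$, so $E_Q[\eta h]\le0$ by dominated convergence. By Lemma 2, $(\eta+\varepsilon)\varphi\in D\setminus\{0\}$ for every $\varepsilon>0$. Then (4) and $f\in K_\Phi$ give $E_Q[(\eta+\varepsilon)f]\le0$. Letting $\varepsilon\downarrow0$ yields a contradiction. ∎

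### 2.3 The solution of the dual problem

**Proposition 2.** *Let $v(x)<+\infty$, let $g$ be as in Lemma 1 and put $Y=u'(g)$. Then $g>-\infty$ a.s., $Y\in D$ and $E[\Phi(Y)+xY]\le v(x)$.*

**Proof.** Fix $h\in K$ and set

$$b=x+h,\qquad w_n=\big(1-\tfrac1n\big)g_n+\tfrac1n\,b\in x+K,\qquad Y_n=u'(w_n).$$

Then $w_n\to g$ in $[-\infty,+\infty]$ and $Y_n\to Y$ in $[0,+\infty]$, almost surely. Using (1) as an equality at $w_n$ and as an inequality at $g_n$,

$$u(w_n)=\Phi(Y_n)+Y_nw_n\ge\big(1-\tfrac1n\big)u(g_n)+\tfrac1n\big(\Phi(Y_n)+Y_nb\big).$$

By (1) again, $\Phi(Y_n)+Y_nb\ge u(b-1)+Y_n$, and $u(b-1)$ is bounded from below by a constant. We may therefore take expectations, and $Eu(w_n)\le v(x)$ together with (3) gives

$$E[\Phi(Y_n)+Y_nb]\le n\,v(x)-(n-1)\big(v(x)-n^{-2}\big)\le v(x)+\tfrac1n .$$

The lower bound just noted shows that $\sup_nEY_n<+\infty$. By Fatou's lemma $Y\in L^1(P)$, and in particular $g>-\infty$ a.s. Hence $\Phi(Y_n)+Y_nb\to\Phi(Y)+Yb$ a.s. By Fatou's lemma this limit is integrable, and

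$$E[\Phi(Y)+Y(x+h)]\le v(x)\qquad\text{for every }h\in K.\tag{5}$$

The choice $h=0$ gives $\Phi(Y)\in L^1(P)$ and the asserted inequality. It follows that $Yh\in L^1(P)$ for every $h\in K$. Replacing $h$ by $th$ in (5) and letting $t\to+\infty$, we get $E[Yh]\le0$. ∎

### 2.4 The solution of the primal problem

**Proposition 3.** *Assume $RAE(u)$, let $v(x)<+\infty$ and let $g$ be as in Lemma 1. Then:*

*(a) every $Z\in D$ vanishes a.s. on $\{g=+\infty\}$ and satisfies $Z(g-x)\in L^1(P)$ and $E[Z(g-x)]\le0$;*

*(b) $u(g)\in L^1(P)$ and $Eu(g)\ge v(x)$.*

**Proof.** By Proposition 2, $D\neq\emptyset$ and $g>-\infty$ a.s. Fix $Z\in D$. The random variables $G_n=\Phi(Z)+Zg_n-u(g_n)$ are nonnegative by (1). Since $g_n-x\in K$, (3) gives

$$EG_n\le E[\Phi(Z)+xZ]-v(x)+n^{-2}.$$

On $\{g=+\infty,\ Z>0\}$ we have $G_n\to+\infty$, because $u'(+\infty)=0$. By Fatou's lemma this set is null. Consequently $u(g)=\Phi(Z)<+\infty$ a.s. on $\{g=+\infty\}$, and $G_n\to\Phi(Z)+Zg-u(g)$ a.s. on $\Omega$.

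Fatou's lemma also shows that this limit is integrable, with expectation at most $E[\Phi(Z)+xZ]-v(x)$. Subtracting it from $\Phi(Z)+xZ$, we see that $u(g)-Z(g-x)$ is integrable, with expectation at least $v(x)$. By (4) the same holds with $tZ$ in place of $Z$:

$$u(g)-tZ(g-x)\in L^1(P),\qquad E[u(g)-tZ(g-x)]\ge v(x)\qquad\text{for every }t>0 .$$

Comparing $t=1$ with $t=2$ shows that $Z(g-x)$ and $u(g)$ are both integrable. Now $t\to+\infty$ gives (a), and $t\downarrow0$ gives (b). ∎

### 2.5 Proof of Theorem 1

Proposition 2, applied at $x_0$, gives $Y_0\in D$ with $E[\Phi(Y_0)+x_0Y_0]\le v(x_0)<\Phi(0)$. Hence $Y_0\ne0$, and $M_\Phi\ne\emptyset$ by (4).

Fix $x\in\mathbb R$. For all $Q\in M_\Phi$ and $\lambda>0$,

$$v(x)\le U(x)\le U_Q(x)\le\lambda x+E\Phi(\lambda\varphi)<+\infty.\tag{6}$$

The first two inequalities come from inclusions between the domains. The third follows by integrating $u(x+f)\le\Phi(\lambda\varphi)+\lambda\varphi(x+f)$, which holds by (1) where $\varphi>0$ and is trivial where $\varphi=0$. The last is Lemma 2.

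In particular $v(x)<+\infty$. Let $g$ be given by Lemma 1 and put $Y=u'(g)$. For every $Q\in M_\Phi$, Proposition 3(a) with $Z=\varphi$ shows that $Y>0$ $Q$-a.s., that $g-x\in L^1(Q)$ and that $E_Q[g-x]\le0$. Since $Y\in D$ by Proposition 2, (4) allows us to define

$$\lambda_x=EY>0,\qquad Q_x\in M_\Phi\ \text{ with }\ \varphi_x=Y/\lambda_x,\qquad f_x=g-x\in K_\Phi ,$$

and we have $Q\ll Q_x$ for all $Q\in M_\Phi$. By Propositions 2 and 3 and the equality case of (1),

$$v(x)\le Eu(g)=E[\Phi(Y)+xY]+E[Y(g-x)]\le E[\Phi(Y)+xY]\le v(x).$$

Therefore

$$v(x)=Eu(x+f_x)=\lambda_xx+E\Phi(\lambda_x\varphi_x),\qquad E_{Q_x}[f_x]=0.\tag{7}$$

*i) and v).* By (7), the four finite terms in (6) coincide when $(Q,\lambda)=(Q_x,\lambda_x)$. This proves v). Since $U_Q(x)\ge v(x)$ for every $Q\in M_\Phi$, it also proves i).

*ii) and iv).* By (6) with $\lambda=\lambda_x$ and by (7), $Q_x$ minimizes $E\Phi(\lambda_x\varphi)$ over $M_\Phi$. Thus $V(\lambda_x)=E\Phi(\lambda_x\varphi_x)$, and iv) follows from (7) and v). The minimizer is unique because $M_\Phi$ is convex and $\Phi$ is strictly convex. The function $\lambda\mapsto E[\varphi_x\Phi'(\lambda\varphi_x)]$ is finite by Lemma 2, and it is strictly increasing because $\Phi'$ is. By (7), its value at $\lambda_x$ is $-E_{Q_x}[g]=-x$.

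*iii).* Proposition 3(b), (7) and v) show that $f_x$ is optimal. The two formulas restate $Y=u'(g)$.

*vi).* If $Q\in M_\Phi\cap\mathbb P$, then $P\sim Q\ll Q_x\ll P$. The identity (2) is Proposition 1.

*vii).* If $\Phi(0)=u(+\infty)=+\infty$, then $E\Phi(\varphi_x)<+\infty$ forces $\varphi_x>0$ a.s., so $Q_x\in M_\Phi\cap\mathbb P$. ∎

**Remark 1.** The minimizer in i) is also unique, so the other assertions hold for any measure satisfying i). Indeed, let $Q\in M_\Phi$ satisfy $U_Q(x)=v(x)$. Apply Lemma 1 and Proposition 2 with $K$ replaced by the cone $\{f\in L^\infty\mid E_Q[f]=0\}$, whose value at $x$ is at most $U_Q(x)$. This gives $Z\in L^1_+(P)$ with $E[\Phi(Z)+xZ]\le v(x)$ and $E[Z(1_A-Q(A))]=0$ for all $A\in\mathcal F$. Hence $Z=(EZ)\varphi\in D$. With $g$ and $Y$ as in the proof above, Proposition 3 gives $E[\Phi(Z)+Zg-u(g)]\le0$. By (1) and Proposition 3(a), $Z=u'(g)=Y$, and so $Q=Q_x$.
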